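# A Cubic Plateau: The Sample Complexity of Discounted Reinforcement Learning with a Low-Rank $Q^*$

Claude

*Autonomous unpublished manuscript*

## Abstract

If the optimal action-value function $Q^*$ of a discounted Markov decision process (MDP) is a well-conditioned low-rank $n\times n$ matrix, then $\tilde O(n/\epsilon^2)$ samples suffice to learn it, provided that the discount factor $\gamma$ is small. Shah, Song, Xu and Yang (2020) proved this and left large discount factors open. We show that for every $\gamma>1/\sqrt2$ the sample complexity is instead
$$\Psi(n,\epsilon)=n^2\min\{\epsilon^{-2},n\}+n\epsilon^{-2}.$$
A variance-reduced algorithm attains this rate up to logarithms. For every $\eta>0$, some family of constant rank and constant conditioning requires $n^{-\eta}\Psi(n,\epsilon)$ samples. Low rank therefore gives essentially no saving for $\epsilon\ge n^{-1/2}$, and the cost stays near $n^3$ throughout $n^{-1}\le\epsilon\le n^{-1/2}$. For Lipschitz problems with state and action space $[0,1]^p$, $p\ge3$, we prove a lower bound of $\epsilon^{-(2p+2)+\eta}$. This matches the rate with no rank assumption, so the small-discount rate $\epsilon^{-(p+2)}$ does not extend.

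## 1 Introduction

With a generative model, an MDP with $n$ states and $n$ actions takes $\tilde\Theta(n^2/\epsilon^2)$ samples to solve (Azar et al., 2013). In many control tasks $Q^*$ is close to a low-rank matrix (Yang et al., 2020). Such a matrix has $O(n)$ parameters, which suggests that $n/\epsilon^2$ samples should be enough.

Shah et al. (2020) obtained this rate by alternating Bellman backups with matrix completion. For Lipschitz problems on $[0,1]^p\times[0,1]^p$ they obtained $\tilde O(\epsilon^{-(p+2)})$. Completion multiplies the entrywise error by a constant, so their iteration contracts only when $\gamma$ is small. They posed the extension to all $\gamma$ as an open problem.

Later work handles long horizons by assuming more. Sam et al. (2023) require a suboptimality gap, low-rank value matrices for all near-optimal policies, or a low-rank model. Stojanovic et al. (2024) require low-rank value matrices for all deterministic policies. Sam et al. also prove a lower bound exponential in the horizon, using a $2\times2$ example in which the learner is forbidden to query one entry. That bound does not apply to an unrestricted learner.

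**Table 1.** Bounds for $n$ states and $n$ actions. Dependence on rank, conditioning and horizon is suppressed.

| Reference | Structure | Horizon | Samples |
|---|---|---|---|
| Azar et al. (2013) | none | any $\gamma$ | $\tilde\Theta(n^2/\epsilon^2)$ |
| Shah et al. (2020) | low-rank $Q^*$ | small $\gamma$ | $\tilde O(n/\epsilon^2)$ |
| Sam et al. (2023) | low-rank $Q^\pi$, near-optimal $\pi$ | finite | $\tilde O(n/\epsilon^2)$ |
| Stojanovic et al. (2024) | low-rank $Q^\pi$, deterministic $\pi$ | any $\gamma$ | $\tilde O(n/\epsilon^2)$ |
| **Theorem 4.4** | low-rank $Q^*$ | any $\gamma$ | $\tilde O(\Psi(n,\epsilon))$ |
| **Theorem 4.6** | low-rank $Q^*$ | $\gamma>1/\sqrt2$ | $\ge n^{-\eta}\Psi(n,\epsilon)$ |

We determine what low rank of $Q^*$ alone is worth at large discount factors. Our contributions are:

1. An algorithm with sample complexity $\tilde O(\Psi(n,\epsilon))$ and polynomial dependence on the rank, the conditioning and $1/(1-\gamma)$.
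2. A lower bound for all adaptive algorithms that matches it up to $n^\eta$, at every accuracy $\epsilon\le1/100$.
3. A negative answer to the question of Shah et al. in their continuous setting, with a nearly tight exponent in every dimension $p\ge3$.

**Notation.** We write $\|\cdot\|_\infty$ for the largest absolute entry, $\|\cdot\|_{op}$ for the spectral norm and $Q^+$ for the pseudoinverse. We set $V_Q(s)=\max_aQ(s,a)$ and $(f\otimes f')(x,y)=f(x)f'(y)$. Row $i$ and column $j$ of $Z$ are $Z_{i\cdot}$ and $Z_{\cdot j}$. The notation $\tilde O$ hides logarithms.

## 2 Preliminaries

An MDP has states $\mathcal S$, actions $\mathcal A$, transition kernel $P$, mean reward $r$ and discount factor $\gamma\in(0,1)$. Its optimal action-value function is the unique bounded solution of
$$Q^*=r+\gamma PV^*,\qquad V^*=V_{Q^*}.$$
A query at $(s,a)$ returns a reward in $[-1,1]$ with mean $r(s,a)$ and a state drawn from $P(\cdot\mid s,a)$. Queries may be adaptive. Our lower bounds use only deterministic rewards.

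In the *finite setting*, $|\mathcal S|=|\mathcal A|=n$. In the *continuous setting*, $\mathcal S=\mathcal A=[0,1]^p$. The *normalized singular values* of $Q^*$ are those of the integral operator with kernel $Q^*$ under the uniform probability measures. In the finite setting they are the usual singular values divided by $n$.

## 3 Our Algorithm

Algorithm 1 halves its error in each epoch. Given an estimate $\bar V$, it writes
$$r+\gamma PV=B+\gamma P(V-\bar V),\qquad B=r+\gamma P\bar V,$$
as in variance-reduced value iteration (Sidford et al., 2018; Wainwright, 2019). The second term is small, so a rough estimate $\hat P$ of the kernel handles it. Only the reference term $B$ needs high accuracy, and we estimate it in a compressed form. Huang et al. (2025) pair a low-rank reference term with an uncompressed correction in stochastic optimization.

Here $B$ need not have low rank. However, $B=Q^*-\gamma P(V^*-\bar V)$. Up to second-order errors, it therefore lies in the sum of two spaces of dimension $O(n)$: a tangent space to the low-rank matrices, and the range of $\hat P$.

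> **Algorithm 1: Tangent-space value iteration**
>
> **Input:** $\epsilon,\beta\in(0,1)$ and the constants $d,K$ of Assumption 4.2.
>
> **Set** $M=(2d+1)n$, $\ \Delta_0=\frac{1-\gamma}{250K^3\sqrt M}$, $\ \Delta=\max\{\epsilon,\Delta_0\}$, $\ J=\lceil\log_2\frac1\epsilon\rceil$, $\ \iota=\log\frac{2n^2(2J+1)}{\beta}$, $\ N=\big\lceil\frac{8\iota}{(1-\gamma)^2\Delta^2}\big\rceil$.
>
> **Initialize:** query every pair $N$ times. Let $\bar Q$ be the optimal action-value function of the empirical MDP, clipped to $[-1,1]$.
>
> **While** $\Delta>\epsilon$:
> 1. Set $\bar V=V_{\bar Q}$. Let $\Pi,\Pi'$ project onto the left and right singular vectors of $\bar Q$ with singular value above $n/(2K)$.
> 2. Form $\hat P$ from $N$ fresh queries per pair. Let $\mathcal L=\{\Pi Y+Y'\Pi'+\hat Pw:\ Y,Y'\in\mathbb R^{n\times n},\ w\in\mathbb R^n\}$.
> 3. Let $\mu$ be the design of Lemma A.2 for $\mathcal L$, and let $T=\frac{128M\iota}{(1-\gamma)^2\Delta^2}$. Query each pair $x$ another $\lceil T\mu(x)\rceil$ times and average the values of reward $+\,\gamma\bar V(\text{next state})$.
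> 4. Let $\hat B\in\mathcal L$ be the $\mu$-weighted least-squares fit to these averages.
> 5. Solve $Q=\hat B+\gamma\hat P(V_Q-\bar V)$. Let $\bar Q$ be the solution clipped to $[-1,1]$, and halve $\Delta$.
>
> **Output:** $\bar Q$.

## 4 Sample Complexity Analysis

We state the goal and the assumptions first. The proofs are in the Appendix.

**Definition 4.1.** An *$\epsilon$-solution* is either a function $\hat Q$ with $\|\hat Q-Q^*\|_\infty\le\epsilon$, or a policy $\pi$ with $\|V^*-V^\pi\|_\infty\le\epsilon$.

**Assumption 4.2 (Regular low rank).** $\|Q^*\|_\infty\le1$, the rank of $Q^*$ is at most $d$, and every nonzero normalized singular value is at least $1/K$, where $K\ge1$.

**Assumption 4.3 (Lipschitz continuity).** In the continuous setting, $Q^*$ is $K$-Lipschitz.

In the finite setting, Assumption 4.2 bounds the condition number by $K$ and the row norms of the singular vector matrices by $K/\sqrt n$. It thus includes the usual incoherence condition.

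### 4.1 Upper Bound for Finite Spaces

**Theorem 4.4.** Under Assumption 4.2, for every $\gamma\in(0,1)$, Algorithm 1 returns $\bar Q$ with $\|\bar Q-Q^*\|_\infty\le\epsilon$ with probability at least $1-\beta$. Its number of queries is
$$\tilde O\left(\frac{n^2}{(1-\gamma)^2}\min\Big\{\frac1{\epsilon^2},\frac{dK^6n}{(1-\gamma)^2}\Big\}+\frac{dn}{(1-\gamma)^2\epsilon^2}\right).$$

**Remark 4.5.** For fixed $d,K,\gamma$ this is $\tilde O(\Psi(n,\epsilon))$. The greedy policy of $\bar Q$ is $2\epsilon/(1-\gamma)$-optimal, so the same rate holds for policies.

### 4.2 Lower Bound for Finite Spaces

**Theorem 4.6.** For every $\gamma\in(1/\sqrt2,1)$ and $\eta>0$ there are constants $d,K,n_0$ with the following property. Let $n\ge n_0$ and $0<\epsilon\le1/100$. Any algorithm that finds an $\epsilon$-solution with probability at least $2/3$ on every MDP satisfying Assumption 4.2 makes at least $n^{-\eta}\Psi(n,\epsilon)$ queries in the worst case.

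**Remark 4.7.** The two theorems give three regimes:
$$\Psi(n,\epsilon)\asymp\begin{cases}n^2/\epsilon^2,&\epsilon\ge n^{-1/2},\\ n^3,&n^{-1}\le\epsilon\le n^{-1/2},\\ n/\epsilon^2,&\epsilon\le n^{-1}.\end{cases}$$
Low rank starts to help only when the number of samples approaches the number of entries of the transition kernel.

The hard MDPs differ from a known reference MDP at $O(1)$ hidden pairs, which we call needles, and only by about $\epsilon$. Each needle lies where a raised row of $Q^*$ crosses a raised column. The two increments add at the crossing, and this factor of two pays for two steps of discounting. The signal then sustains itself around a loop when $2\gamma^2>1$.

The difficulty is that only $n$ states are available to encode nearly $n^2$ possible needles. We use hashing, and arrange for the hashing error to have size $O(\epsilon^2)$ and constant rank. Such an error can be absorbed into the factors of $Q^*$. This takes about $\epsilon^{-2}$ states, which explains the transition at $\epsilon=n^{-1/2}$.

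Several ingredients have precedents. Error doubling at an unobserved entry appears in Sam et al. (2023). Hidden optimal actions and low-rank approximations of the identity drive the lower bounds for linear features of Du et al. (2020) and Weisz et al. (2021). We also use small-bias hashing (Naor and Naor, 1993), the combination formula of Smolyak (1963), Riesz products and product Reed–Solomon codes.

### 4.3 Lower Bound for Continuous Spaces

**Theorem 4.8.** For every $\gamma\in(1/\sqrt2,1)$, $p\ge3$ and $\eta>0$ there are constants $d,K,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$. Any algorithm that finds an $\epsilon$-solution with probability at least $2/3$ on every MDP satisfying Assumptions 4.2 and 4.3 makes at least $\epsilon^{-(2p+2)+\eta}$ queries in the worst case.

**Remark 4.9.** The exponent $2p+2$ is attained without low rank. Take a grid of mesh proportional to $(1-\gamma)\epsilon/K$, query each grid pair $\tilde O(\epsilon^{-2})$ times, round next states to the grid and apply Lemma A.1. Our hard instances also have known, well-conditioned anchor states and actions, as Shah et al. assume.

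## 5 Conclusion

For $\gamma>1/\sqrt2$, learning a regular low-rank $Q^*$ costs $\Psi(n,\epsilon)$ samples, up to an arbitrarily small power of $n$. In continuous dimension $p\ge3$, no improvement of the exponent $2p+2$ holds uniformly over constant ranks. The rank in our lower bounds grows as $\eta\to0$. The rates for specific small ranks, for intermediate discount factors and for $p\le2$ remain open.

## References

- M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
- F. Huang, Y. Luo, S. Chen. LiMuon: Light and fast Muon optimizer for large models. arXiv:2509.14562, 2025.
- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.
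- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- J. Naor, M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM Journal on Computing*, 1993.
- T. Sam, Y. Chen, C. L. Yu. Overcoming the long horizon barrier for sample-efficient reinforcement learning with latent low-rank structure. *SIGMETRICS*, 2023. arXiv:2206.03569.
- D. Shah, D. Song, Z. Xu, Y. Yang. Sample efficient reinforcement learning via low-rank matrix estimation. *NeurIPS*, 2020. arXiv:2006.06135.
- A. Sidford, M. Wang, X. Wu, L. Yang, Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*, 2018.
- S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Doklady Akademii Nauk SSSR*, 1963.
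- S. Stojanovic, Y. Jedra, A. Proutiere. Model-free low-rank reinforcement learning via leveraged entry-wise matrix estimation. arXiv:2410.23434, 2024.
- M. J. Wainwright. Variance-reduced Q-learning is minimax optimal. arXiv:1906.04697, 2019.
- G. Weisz, P. Amortila, C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.
- Y. Yang, G. Zhang, Z. Xu, D. Katabi. Harnessing structures for value-based planning and reinforcement learning. *ICLR*, 2020.

## Appendix A: Analysis of Our Algorithm

We begin with four lemmas.

**Lemma A.1.** Let $\hat P$ be a transition kernel and $G$ a matrix. The equation $\hat Q=G+\gamma\hat PV_{\hat Q}$ has a unique solution, and every matrix $Q$ satisfies
$$\|\hat Q-Q\|_\infty\le\frac{\|G+\gamma\hat PV_Q-Q\|_\infty}{1-\gamma}.$$

*Proof.* The map $Q\mapsto G+\gamma\hat PV_Q$ is a $\gamma$-contraction in $\|\cdot\|_\infty$. ∎

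**Lemma A.2 (Kiefer and Wolfowitz, 1960).** Let $\mathcal L$ be a $k$-dimensional space of functions on a finite set, and let $\phi_x\in\mathbb R^k$ list the values of a basis at $x$. There is a distribution $\mu$ such that $G=\sum_x\mu(x)\phi_x\phi_x^\top$ is invertible and $\phi_x^\top G^{-1}\phi_x\le k$ for every $x$.

The next lemma follows Lattimore et al. (2020).

**Lemma A.3.** Suppose $B$ is within $\zeta$ of $\mathcal L$ in $\|\cdot\|_\infty$. With probability at least $1-2n^2e^{-\iota}$, steps 3 and 4 give
$$\|\hat B-B\|_\infty\le2\sqrt M\,\zeta+\sqrt{8M\iota/T}.$$

*Proof.* In every epoch that we analyze, $\Pi$ and $\Pi'$ have rank at most $d$ (Lemma A.4), so $\dim\mathcal L\le M$. Let $Y_{x'}$ be the average observed at $x'$. The fit is
$$\hat B(x)=\sum_{x'}\mu(x')c_{xx'}Y_{x'},\qquad c_{xx'}=\phi_x^\top G^{-1}\phi_{x'}.$$
This linear map fixes $\mathcal L$, and $\sum_{x'}\mu(x')c_{xx'}^2\le M$. By Cauchy–Schwarz, the bias is at most $(1+\sqrt M)\zeta$. The individual observations are independent and lie in $[-2,2]$, and their squared coefficients sum to at most $M/T$. Apply Hoeffding's inequality and a union bound. ∎

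**Lemma A.4.** Let $Q=Q^*$ satisfy Assumption 4.2. Suppose $\|\bar Q\|_\infty\le1$ and $\|\bar Q-Q\|_\infty\le\Delta<1/(2K)$. Then $\Pi$ and $\Pi'$ have the same rank as $Q$, and
$$\|(I-\Pi)Q(I-\Pi')\|_\infty\le25K^3\Delta^2.$$

*Proof.* Put $E=\bar Q-Q$, so $\|E\|_{op}\le n\Delta$. Weyl's inequality gives the claim about ranks, and also $\|Q(I-\Pi')\|_{op}\le2n\Delta$. Since $\Pi\bar Q=\bar Q\Pi'$,
$$(I-\Pi)Q=QQ^+\cdot Q(I-\Pi')-E\Pi'+\Pi E.$$
The rows of $Q$ and $\bar Q$ have norm at most $\sqrt n$. Hence the rows of $QQ^+$ and $\Pi$ have norms at most $K/\sqrt n$ and $2K/\sqrt n$, respectively. Every row of $(I-\Pi)Q$ therefore has norm at most $(2K+1+2K)\sqrt n\Delta\le5K\sqrt n\Delta$. By symmetry, so does every column of $Q(I-\Pi')$. Finally,
$$(I-\Pi)Q(I-\Pi')=(I-\Pi)Q\cdot Q^+\cdot Q(I-\Pi'),$$
and $\|Q^+\|_{op}\le K/n$. ∎

### A.1 Proof of Theorem 4.4

By Hoeffding's inequality, the empirical Bellman residual of $Q^*$ at initialization is at most $\sqrt{8\iota/N}$, except with probability $2n^2e^{-\iota}$. Lemma A.1 gives $\|\bar Q-Q^*\|_\infty\le\Delta$. Clipping cannot increase the error.

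Consider an epoch that starts with error at most $\Delta\le\Delta_0$. The kernel $\hat P$ uses fresh samples, so except with probability $2n^2e^{-\iota}$,
$$\|(\hat P-P)(V^*-\bar V)\|_\infty\le\Delta\sqrt{2\iota/N}\le\Delta\Delta_0.$$
We have $Q^*-(I-\Pi)Q^*(I-\Pi')\in\mathcal L$. By Lemma A.4, $B=Q^*-\gamma P(V^*-\bar V)$ is then within $26K^3\Delta\Delta_0$ of $\mathcal L$.

The residual of $Q^*$ in the equation of step 5 is $\hat B-B+\gamma(\hat P-P)(V^*-\bar V)$. By Lemma A.3, its norm is at most
$$53K^3\sqrt M\Delta\Delta_0+\sqrt{8M\iota/T}\le(1-\gamma)\Delta/2.$$
By Lemma A.1, the error halves.

There are at most $J$ epochs, so the total failure probability is at most $\beta$. An epoch makes at most $n^2(N+1)+T$ queries. The values of $T$ grow geometrically and sum to $O(M\iota/((1-\gamma)\epsilon)^2)$. Substituting $N$ gives the bound. ∎

## Appendix B: Analysis of the Lower Bounds

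Fix $\gamma>1/\sqrt2$ and an even integer $D\ge16$. Choose $\tau\in(0,1/4]$ with
$$\gamma^2(2-\tau)(1-2\tau)\ge1,\tag{1}$$
and set
$$m=D^2,\quad L=\frac m2,\quad h=\lceil3\log_2m\rceil+1,\quad\kappa=\frac12\Big(\frac\gamma2\Big)^h,\quad\lambda=\frac{\tau\kappa}{4(m+1)}.$$
Next choose $\ell$ by Lemma B.1. All of these are constants, and $O(\cdot)$ and $\Omega(\cdot)$ may depend on them. Finally, let $q$ be a sufficiently large power of two, let $\mathbb F=\mathbb F_q$, and let
$$q^{2D+4-L}\le\delta\le q^{-5}.\tag{2}$$

### B.1 Algebraic Lemmas

For a multilinear polynomial $f(z)=\sum_{I\subseteq[\ell]}\hat f(I)\prod_{k\in I}z_k$, let $\|f\|$ be its largest absolute value on $\Sigma=\{\pm1\}^\ell$. Then $|\hat f(I)|\le\|f\|$.

**Lemma B.1.** For some $\ell>m$ there is a real multilinear $g$ with $\|g\|\le\lambda$ and $g(1,\dots,1)=0$, whose part of degree at most $m$ is $\frac1\ell\sum_kz_k$.

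*Proof.* Solve the Vandermonde system $\sum_{j=0}^mw_j(j/m)^t=\mathbf 1[t=1]$ for $0\le t\le m$. Put
$$g_0(z)=\frac1{\sqrt\ell}\,\mathrm{Im}\sum_{j=0}^mw_j\prod_{k=1}^\ell\Big(1+\frac{\mathrm i\,j\,z_k}{m\sqrt\ell}\Big).$$
Its part of degree at most $m$ is $\frac1\ell\sum_kz_k$. On $\Sigma$ each product has modulus at most $(1+1/\ell)^{\ell/2}\le2$. Take $g=g_0-g_0(1,\dots,1)\prod_kz_k$. Then $\|g\|\le4\ell^{-1/2}\sum_j|w_j|$, and the $w_j$ do not depend on $\ell$. ∎

Let $X\subset\mathbb F^\ell$ be the Reed–Solomon code of polynomials of degree less than $m$, evaluated at $\ell$ distinct points. A nonzero codeword has fewer than $m$ zeros. Every coordinate is a linear function of the first $m$.

For $x\in X$ define
$$z_k(x)=\mathbf 1[x_k=0],\quad z_I(x)=\prod_{k\in I}z_k(x),\quad e(x)=\mathbf 1[x=0],\quad\theta(x)=\frac1\ell\sum_kz_k(x).$$
Write $f_\infty(x)=f(z(x))$. Lemma B.1 gives $g_\infty=\theta-e$.

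**Lemma B.2.** There are matrices $G_{u,k}\in\mathbb F^{u\times u}$, for $0\le u\le L$ and $k\in[\ell]$, such that $G_{u,I}(x)=\sum_{k\in I}x_kG_{u,k}$ has rank at least $u-D$ whenever $x\in X$ and $z_I(x)=0$.

*Proof.* Only $u>D$ matters. Choose the matrices independently and uniformly. If $z_I(x)=0$, then $G_{u,I}(x)$ is uniform. Counting echelon forms, $\mathbb F^u$ has at most $2^uq^{(D+1)(u-D-1)}$ subspaces of dimension $D+1$. Each lies in the kernel with probability $q^{-u(D+1)}$. A union bound over subspaces, $u$, $I$ and $x$ gives failure probability $O(q^{m-(D+1)^2})<1$. ∎

For a *seed* $(b,b')\in\mathbb F^u\times\mathbb F^u$, define the hash
$$\chi(x)=\big((-1)^{\mathrm{Tr}(x_k\,b^\top G_{u,k}b')}\big)_{k\in[\ell]}\in\Sigma,$$
where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. It satisfies $\chi(x-x')=\chi(x)\chi(x')$ coordinatewise.

Let $f_u(x)$ be the average of $f(\chi(x))$ over the $q^{2u}$ seeds. The average of $(-1)^{\mathrm{Tr}(b^\top Gb')}$ equals $\Pr[Gb'=0]=q^{-\operatorname{rank}G}$. Therefore
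$$f_u-f_\infty=q^{D-u}\sum_I\hat f(I)\,\omega_{u,I},\qquad\omega_{u,I}(x)=(1-z_I(x))\,q^{u-D-\operatorname{rank}G_{u,I}(x)}.\tag{3}$$
By Lemma B.2, $\omega_{u,I}$ takes values in $[0,1]$. We call the functions $z_I$ and $\omega_{u,I}$ *elementary*. The *weight* of a linear combination is the sum of the absolute values of its coefficients.

Define
$$\Gamma(x,y)=\frac1{\ell^2}\sum_{k,k'}\mathbf 1[x_k=0\text{ or }y_{k'}=0]=1-(1-\theta(x))(1-\theta(y)).$$

**Lemma B.3.** There are functions $\Phi,R$ on $X\times X$ such that
$$e(x)+e(y)-R(x,y)=\Gamma(x,y)-\Phi(x,y)+e(x)e(y),\tag{4}$$
and the following hold.

(i) $\Phi$ is a combination, of weight at most $4(m+1)\lambda$, of $O(q^m)$ functions $\psi(\chi(x),\chi'(y))$. Here $\chi,\chi'$ are hashes and $\psi:\Sigma^2\to[-1,1]$.

(ii) $\delta R$ is a sum of $2m+6$ products $\varphi\otimes\varphi'$. Each factor is a combination of elementary functions of weight at most $\delta/q$.

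(iii) $R(0,0)=0$ and $\|R\|_\infty\le\tau$.

*Proof.* For multilinear $f,f'$, write $\rho_u=f_u-f_\infty$ and $\rho'_v=f'_v-f'_\infty$. Expanding and cancelling gives
$$\sum_{u+v=L}f_u\otimes f'_v-\sum_{u+v=L-1}f_u\otimes f'_v=f_\infty\otimes f'_\infty+R^{f,f'},\tag{5}$$
where
$$R^{f,f'}=\rho_L\otimes f'_\infty+f_\infty\otimes\rho'_L+\sum_{u+v=L}\rho_u\otimes\rho'_v-\sum_{u+v=L-1}\rho_u\otimes\rho'_v.$$
Apply this to the two pairs $(g,\,1-\prod_kz_k)$ and $(1-\frac1\ell\sum_kz_k,\,g)$. Let $\Phi$ be the sum of the two left sides of (5), and $R$ the sum of the two remainders. Then
$$\begin{aligned}\Phi-R&=(\theta-e)\otimes(1-e)+(1-\theta)\otimes(\theta-e)\\&=(1-e)\otimes(1-e)-(1-\theta)\otimes(1-\theta),\end{aligned}$$
which rearranges to (4).

For (i), $\Phi$ has $2(m+1)$ terms. Each is an average, over at most $q^{2L}=q^m$ pairs of seeds, of functions bounded by $\|f\|\|f'\|\le2\lambda$.

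For (ii), consider any product in $R$. By (3) and (2), the weights of its two factors multiply to $O(q^{2D+1-L})=O(\delta q^{-3})$. Multiply by $\delta$ and rescale the factors to have equal weight. That weight is $O(\delta q^{-3/2})\le\delta/q$.

The bound in (iii) follows from (ii). Also, every product in $R$ has a factor $\rho_u$ or $\rho_v'$, and these vanish at $0$. ∎

### B.2 The Hard Family

The secret $Z$ is uniform among the $\ell\times\ell$ matrices whose rows and columns all lie in $X$. For each $(i,j)$, the linear map $Z\mapsto(Z_{i\cdot},Z_{\cdot j})$ is onto $\{(x,y)\in X^2:x_j=y_i\}$. Indeed, $Z_{kk'}=y_k+x_{k'}-x_j$ is a preimage of $(x,y)$. Hence
$$(Z_{i\cdot},Z_{\cdot j})\text{ is uniform on }q^{2m-1}\text{ pairs.}\tag{6}$$

**Formulas.** An *input* is a $\Sigma$-valued function of a single entry of $Z$. A *formula* of depth $0$ is an input. A formula of depth $t+1$ is $\psi(F_1,F_2)$, where $F_1,F_2$ have depth $t$ and $\psi:\Sigma^2\to\Sigma$. A *readout* of depth $t+1$ is defined in the same way with $\psi:\Sigma^2\to[-1,1]$. Depth can always be increased by using projections.

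**Lemma B.4.** Let $x^*$ and $y^*$ each denote a specified row or column of $Z$, and fix $x,y\in X$. There is one list of $O(q)$ inputs over which:

(i) the functions $e(x-x^*)$ and $\psi(\chi(x-x^*),\chi'(y-y^*))$ of $Z$ are readouts of depth $h$;

(ii) for elementary $\varphi$, the function $\varphi(x-x^*)$ is a readout of depth $O(\log\log q)$.

If $(\psi,\chi,\chi')$ ranges over the terms of $\Phi$, there are $O(q^m)$ such readouts in total.

*Proof.* Write $x^*_k=\sum_{t\le m}\Lambda_{kt}x^*_t$ and expand the bilinear form in the hash. This shows that $\chi(x^*)$ is the coordinatewise product of at most $m^3$ inputs
$$\big((-1)^{\mathrm{Tr}(b_ib'_j\Lambda_{kt}(G_{u,k})_{ij}\,x^*_t)}\big)_{k\in[\ell]}.$$
Each is specified by $O(1)$ bounded indices and the scalar $b_ib'_j$, so there are $O(q)$ of them. Thus $\chi(x^*)$ is a formula of depth $h-1$. The function $e(x-x^*)$ is the conjunction of the $m$ tests $x^*_t=x_t$, which adds $O(q)$ inputs. This proves (i). Note that $h$ does not depend on $\ell$.

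For (ii), add as inputs the bits of each entry of $Z$ in a basis over $\mathbb F_2$. The value $\varphi(x-x^*)$ is determined by which coordinates of $x-x^*$, and which minors of $G_{u,I}(x-x^*)$, vanish. This takes $O(1)$ field operations and zero tests. Addition is bitwise, multiplication is bilinear over $\mathbb F_2$, and a zero test is a conjunction. Each therefore has Boolean depth $O(\log\log q)$. The result has at most $m+2\le|\Sigma|$ possible values, so $O(1)$ more levels encode it as one symbol.

For the count, a hash readout depends on $(x,y)$ only through $(\chi(x),\chi'(y))\in\Sigma^2$. The other readouts are indexed by $x$ and $O(1)$ further choices. ∎

**The core matrix.** We define a block-diagonal matrix $C_Z$, whose rows are states and whose columns are actions. Entries outside the blocks are zero. Let $W_Z(s)\ge0$ be the maximum of row $s$. Each block refers only to values of $W_Z$ that are already defined.

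Some blocks give their states and actions *labels* $\alpha\in\{1/M',2/M',\dots,1\}$, with $M'=O(q^2)$. They subtract the penalty
$$\mathrm{pen}(s,a)=\tfrac18(\alpha(s)-\alpha(a))^2.$$
By (2), the penalty is at least $3\delta$ whenever the labels differ.

*Constant block.* There are two states $\top,\bot$ and one action, with entries $1/8$ and $0$.

*Needle blocks.* For each $(i,j)\in[\ell]^2$, take a copy of $X$ as states and another as actions. Identify $\mathbb F$ with $q$ labels, and label state $x$ by $x_j$ and action $y$ by $y_i$. With $\bar x=x-Z_{i\cdot}$ and $\bar y=y-Z_{\cdot j}$, set
$$C_Z(x,y)=\delta\big(e(\bar x)+e(\bar y)-R(\bar x,\bar y)\big)-\mathrm{pen}(x,y).$$
The *needle* is the pair $(Z_{i\cdot},Z_{\cdot j})$. Both of its labels equal $Z_{ij}$, so its entry is $2\delta$. Every other entry is at most $(1+\tau)\delta$.

Suppose $x_j\ne Z_{ij}$. Then $\bar x\neq0$, and each action has either $\bar y\ne0$ or a label different from that of $x$. So the entries of row $x$ are at most $\tau\delta$. Consequently,
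$$\max_{x:\,x_j=c}W_Z(x)\ \begin{cases}=2\delta,&c=Z_{ij},\\ \le\tau\delta,&c\ne Z_{ij}.\end{cases}\tag{7}$$

*Disjunction block.* A set $E$ of triples $(i,j,c)$ represents the event that $Z_{ij}=c$ for some triple in $E$. Include one state for each set of one or two triples. Also include a state $[F=\sigma]$ for the event $F(Z)=\sigma$, for every input $F$ of Lemma B.4 and every $\sigma\in\Sigma$. These $O(q^2)$ states get distinct labels.

State $E$ owns one action pointing to $\bot$, and one pointing to each state $x$ of each needle block $(i,j)$ with $(i,j,x_j)\in E$. This makes $O(q^{m+1})$ actions. Each carries the label of its owner. For an action $a$ pointing to $s_a$, and any state $E$ of this block, set
$$C_Z(E,a)=\gamma\big(W_Z(s_a)-\tau\delta\big)-\mathrm{pen}(E,a).$$
Actions owned by other states give negative entries. Put $\delta_t=(\gamma/2)^t\gamma(2-\tau)\delta$. By (7), $W_Z(E)$ equals $\delta_0$ if the event holds and $0$ otherwise.

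*Formula block.* The actions are the pairs in $\Sigma^2$. Suppose $F_1,F_2$ have depth $t$, and states $[F_k=\sigma]$ of value $\delta_t\mathbf 1[F_k(Z)=\sigma]$ exist. For $\psi:\Sigma^2\to[0,1]$, we may add a state $s$ with
$$C_Z(s,(\sigma_1,\sigma_2))=\frac\gamma2\,\psi(\sigma_1,\sigma_2)\big(W_Z([F_1=\sigma_1])+W_Z([F_2=\sigma_2])-\delta_t\big).$$
Only the true pair of symbols can give a positive entry, so $W_Z(s)=\delta_{t+1}\psi(F_1(Z),F_2(Z))$.

Indicator functions $\psi$ produce the states for formulas of depth $t+1$. Continuing upward, we add two states of values $\delta_t(1\pm\phi(Z))/2$ for each readout $\phi$ of Lemma B.4, where $t$ is its depth. This takes $q^m(\log q)^{O(1)}$ states.

**Realization.** Say that a real function $H(Z)$ is *realized with mass $\mu$* if
$$H(Z)=c+\gamma\sum_s\nu(s)W_Z(s)\quad\text{for all }Z,$$
where $c$ and $\nu\ge0$ do not depend on $Z$, and $\sum_s\nu(s)\le\mu$. If $\mu\le1$, this defines a reward $c$ and a transition distribution, with the remaining mass sent to $\bot$. Masses add under sums, and constants cost no mass.

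By (1), $\gamma\delta_t\ge(\gamma/2)^t\delta$. Hence, for a readout $\phi$ of depth $t$ and any real $c$,
$$c\,\phi\ \text{ is realized with mass }\ 2|c|(2/\gamma)^t/\delta.\tag{8}$$
For $t=h$ this mass is $|c|/(\kappa\delta)$.

**Proposition B.5.** There are MDPs $\mathcal M_0$ and $\mathcal M_Z$ with the same $O(q^{m+1})$ states and actions, and the same deterministic rewards in $[-1,1]$, such that:

(a) For every pair $(s,a)$, $\ \mathbb E_Z\,\mathrm{KL}\big(P_0(\cdot|s,a)\,\|\,P_Z(\cdot|s,a)\big)=O(\delta^2q^{1-2m})$.

(b) In $\mathcal M_Z$, at state $Z_{1\cdot}$ of needle block $(1,1)$, action $Z_{\cdot1}$ beats every other action by at least $3\delta/4$.

(c) $Q_Z^*=UU'^\top$, where $U,U'$ have $d=O(1)$ columns. The entries of $Q_Z^*$, $U$ and $U'$ lie in $[-1,1]$. On $d$ anchor states and $d$ anchor actions, $U$ and $U'$ are invertible matrices that do not depend on $Z$, $q$ or $\delta$.

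(d) The states fall into $O(1)$ types. Each type uses $O(q^2)$ equally spaced labels, possibly just one. Within a type, $\|U_s-U_{s'}\|_\infty=O(\delta+|\alpha(s)-\alpha(s')|)$. The same holds for actions and $U'$. Each anchor is its own type.

*Proof.* **Step 1: core entries.** Outside the needle blocks, every entry of $C_Z$ is realized with mass at most $1$ by its definition. In a needle block, (4) gives
$$C_Z(x,y)-\delta e(\bar x)e(\bar y)=\delta\Gamma(\bar x,\bar y)-\delta\Phi(\bar x,\bar y)-\mathrm{pen}(x,y).\tag{9}$$
The function $\Gamma(\bar x,\bar y)$ averages the indicators of the events "$Z_{ik}=x_k$ or $Z_{k'j}=y_{k'}$". Each has a state in the disjunction block. So $\delta\Gamma$ is realized with mass $\delta/(\gamma\delta_0)\le1-2\tau$, by (1). By Lemmas B.3(i) and B.4(i) and by (8), $-\delta\Phi$ is realized with mass $4(m+1)\lambda/\kappa=\tau$.

Thus (9) is realized with mass $1-\tau$. Add mass $\tau/2$ on $\top$ and subtract its contribution from the reward. At least $\tau/2$ remains for $\bot$. This defines $\mathcal M_0$ on the core.

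To obtain $\mathcal M_Z$, move mass $8\delta/\gamma$ from $\bot$ to $\top$ at each needle. This adds exactly $\delta$ there, so $C_Z=r+\gamma P_ZW_Z$. The change has divergence $O(\delta^2)$, because both affected probabilities stay above $\tau/4$. With (6), this gives (a).

**Step 2: factors.** Factor each block as follows.

- The penalty is a sum of three products of bounded polynomials in the labels.
- A needle block has the further terms $\delta e(\bar x)\cdot1$, $\ 1\cdot\delta e(\bar y)$, and the products of Lemma B.3(ii).
- The disjunction block has the further term $1\cdot\gamma(W_Z(s_a)-\tau\delta)$.
- The formula block and the constant block are each written as the block times an identity matrix.

This gives $C_Z=UU'^\top$ with $O(1)$ columns and entries in $[-1,1]$. Every entry that depends on $Z$ is $O(\delta)$.

Moreover, $\kappa$ times any entry of $U$ or $U'$ is realized with mass at most $1$. For $\delta e(\bar x)$ and $\delta e(\bar y)$, this is (8) at depth $h$. For the factors of $\delta R$, Lemma B.4(ii) and (8) give mass $(\log q)^{O(1)}/q$. For the other entries it holds by definition.

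Let the states of each block form one type, and likewise the actions. As exceptions, $\top$, $\bot$ and each action of the formula block get their own types. This gives (d) on the core.

**Step 3: anchors.** Add a coordinate $0$, with $U_{s0}=1$ and $U'_{a0}=0$ on the core. Number the coordinates $0,\dots,d-1$, with basis vectors $\mathbf e_k$. For each $k$, add an anchor state with factor $\kappa\mathbf e_k$ and an anchor action with factor $\kappa(\mathbf e_k-2\mathbf e_0)$. Both anchor matrices are invertible. Let $Q_Z=UU'^\top$ be the enlarged matrix.

Its new entries are $\kappa(U_{sk}-2)$, $\ \kappa U'_{ak}$, or constants. By Step 2, each is realized with mass at most $1$. We use that realization in both $\mathcal M_0$ and $\mathcal M_Z$. Anchor actions have negative entries at core states, so the core row maxima remain $W_Z$. No transition enters an anchor state. Hence $Q_Z$ satisfies the Bellman equation of $\mathcal M_Z$, and $Q_Z=Q^*_Z$.

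Since $\kappa\le1/4$, we have $\|Q_Z\|_\infty\le3/4$. Since $0\le W_Z\le1/8$, the rewards $Q_Z-\gamma P_ZW_Z$ lie in $[-1,1]$. This proves (c). Finally, a needle has value $2\delta$, and the other entries of its row are at most $5\delta/4$. This proves (b). ∎

### B.3 Testing and Embedding

**Lemma B.6.** Let $Z$ be a random secret. Suppose $\mathcal M_0$ and $\mathcal M_Z$ share deterministic rewards, and the expected divergence in (a) is at most $\varrho$ at every pair. Suppose that, for each $Z$, the output of a $T$-query algorithm lies in a set $S_Z$ with probability at least $2/3$ under $\mathcal M_Z$. If this probability under $\mathcal M_0$ is at most $1/3$ on average over $Z$, then $T\ge2/(9\varrho)$.

*Proof.* Under $\mathcal M_0$ the queries are independent of $Z$. By the chain rule, the expected divergence between the two laws of the transcript is at most $T\varrho$. Pinsker's and Jensen's inequalities give $1/3\le\sqrt{T\varrho/2}$. ∎

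We now move the hard family to other spaces $\mathcal S,\mathcal A$. Let $w$ map $\mathcal S$ to probability vectors over its states, and let $w'$ do the same for actions. Suppose both maps attain every point mass. For each state $s$, fix $\xi_s\in\mathcal S$ at which $w$ is the point mass on $s$.

At $(\xi,\xi')$, the *embedded MDP* pays $w(\xi)^\top r\,w'(\xi')$. It draws $s\sim w(\xi)$, $a\sim w'(\xi')$ and $s'\sim P_Z(\cdot|s,a)$, and moves to $\xi_{s'}$.

**Lemma B.7.** The embedded MDP has $Q^*(\xi,\xi')=w(\xi)^\top Q_Z\,w'(\xi')$. If the point mass of each anchor is attained on a set of measure $\Omega(1)$, then Assumption 4.2 holds with $d,K=O(1)$. If $\epsilon\le\delta/4$, finding an $\epsilon$-solution takes $\Omega(q^{2m-1}/\delta^2)$ queries.

*Proof.* At $\xi_s$, the stated function has maximum $\max_aQ_Z(s,a)$. It therefore satisfies the Bellman equation by averaging. It factors through $U^\top w(\xi)$ and $U'^\top w'(\xi')$. By (c), the Gram matrices of these two maps are at least $\Omega(1)\cdot I$. So it has $d$ nonzero normalized singular values, each $\Omega(1)$.

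Any output yields a map $\hat y:X\to X$ on needle block $(1,1)$. Given $\hat Q$, let $\hat y(x)$ maximize $\hat Q(\xi_x,\cdot)$ over fixed representatives of the actions of that block. Given a policy, let $\hat y(x)$ be the most likely action of that block at $\xi_x$, after drawing from $w'$.

The gap in (b) is at least $3\epsilon$. An $\epsilon$-accurate $\hat Q$ therefore ranks the needle first, and an $\epsilon$-optimal policy gives it probability at least $2/3$. Either way, $\hat y(Z_{1\cdot})=Z_{\cdot1}$.

Under $\mathcal M_0$, the map $\hat y$ is independent of $Z$, so by (6) this event has probability at most $q^{1-m}$. Property (a) survives the embedding, by convexity of the divergence. Apply Lemma B.6. ∎

### B.4 Proof of Theorem 4.6

We use the hard family together with two simple families that cover the ends of the range of $\epsilon$.

*A bound of $\Omega(n/\epsilon^2)$.* Take an absorbing state of reward $0$, and a uniformly random secret action $a^*$. At every other state, action $a$ pays $1/4$. It stays put with probability $\frac12+\frac{16\epsilon}\gamma\mathbf 1[a=a^*]\le\frac34$, and is otherwise absorbed. The nonzero rows of $Q^*$ are equal, with entries in $[1/4,1]$, so $Q^*$ is regular of rank one. Action $a^*$ wins by at least $4\epsilon$, so an $\epsilon$-solution identifies it. Lemma B.6 applies with $\varrho=O(\epsilon^2/n)$.

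*A bound of $\Omega(n^2)$.* Let $n'=\lfloor(n-1)/2\rfloor$. Use states $(b,x)$ and actions $(b,y)$ in $\{0,1\}\times[n']$. Draw $z_0,z_1\in[n']$ independently and uniformly. Set $u_b(x)=1$ if $x=z_b$, and $u_b(x)=\gamma/2$ otherwise.

At state $(b,x)$, action $(b,y)$ moves to $(b,x)$ or $(1-b,y)$ with equal probability, and pays
$$\big(u_b(x)-\tfrac\gamma2\big)\big(u_{1-b}(y)-\tfrac\gamma2\big)-\tfrac{\gamma^2}4.$$
All other pairs, including those of the leftover states and actions, pay $0$ and move to a leftover state. The Bellman equation is solved by the matrix with diagonal blocks $u_0u_1^\top$ and $u_1u_0^\top$ and zeros elsewhere. This matrix is regular of rank two.

An $\epsilon$-solution identifies action $(0,z_1)$ at state $(0,z_0)$. Run the algorithm on the reference MDP in which all rewards in the two blocks are $-\gamma^2/4$. It queries one of the two exceptional pairs with probability at most $T/n'^2$, and otherwise it behaves exactly as on the true MDP. Its reference output is correct with probability at most $1/n'$. Hence $T=\Omega(n^2)$.

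*The main bound.* Choose $D$ with $(4D+16)/(m+2)\le\eta$. Let $q$ be the power of two with $q^{m+2}\le n<(2q)^{m+2}$.

Suppose first that $4\epsilon\le q^{-5}$. Then $\delta=\max\{4\epsilon,q^{2D+4-L}\}$ satisfies (2). The hard family has at most $n/2$ states and at most $n/2$ actions. Embed it by filling the remaining positions with copies of the anchors, as evenly as possible. Lemma B.7 gives
$$T=\Omega\big(q^{2m-1}\min\{\epsilon^{-2},q^{m-4D-8}\}\big)=\Omega\big(q^{-4D-15}\,n^2\min\{\epsilon^{-2},n\}\big).$$
If $4\epsilon>q^{-5}$, the last expression is $O(n^2)$, so the rank-two family gives the same bound.

Take $d$ and $K$ large enough for all three families. Then $T=\Omega(q^{-4D-15}\Psi(n,\epsilon))$. Since $q^{4D+16}\le n^\eta$, this is at least $n^{-\eta}\Psi(n,\epsilon)$ for large $n$. ∎

### B.5 Proof of Theorem 4.8

Choose $D$ with $m\ge5p$ and $9p/(m+4)<\eta$. Let $\delta=4\epsilon$, and let $q$ be the power of two with
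$$q^{m+4}\le\delta^{-p}<(2q)^{m+4}.$$
Then $\delta\le q^{-5}$. Since $p\ge3$, we also have $\delta>(2q)^{-(m+4)/3}$. For $D\ge16$ we have $(m+4)/3<L-2D-4$. So (2) holds once $\epsilon$ is small.

We construct $w$ on $[0,1]^p$ in two stages. The construction of $w'$ is the same.

First, choose a representative state for each type and label. Along the first coordinate, give each type an interval of length $\Omega(1)$, with gaps of length $\Omega(1)$ between types. If a type has $M'$ labels, place $M'$ slabs in its interval in label order, with widths and gaps $\Omega(1/M')$. On each slab, let $w$ be the point mass of the representative. Interpolate linearly across all gaps, and extend constantly at the two ends.

Second, each slab contains $\Omega(q^{-2}\delta^{-p})=\Omega(q^{m+2})$ disjoint balls of radius $\delta$. This exceeds the number of states. Give each state its own ball in the slab of its type and label. Inside that ball, interpolate radially from the state at the center to the representative on the boundary.

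By (c) and (d), the map $U^\top w$ changes by $O(\delta)$ along the radius of a ball. It changes by $O(1/M')$ across a gap between labels, and by $O(1)$ across a gap between types. It is therefore $O(1)$-Lipschitz, and so is $U'^\top w'$. Both maps are bounded, so $Q^*$ is $O(1)$-Lipschitz.

Each anchor occupies a slab of measure $\Omega(1)$. By Lemma B.7, Assumption 4.2 holds with constant $d$ and $K$, and
$$T=\Omega\big(q^{2m-1}\delta^{-2}\big)=\Omega\big(q^{-9}\delta^{-2p-2}\big)=\Omega\big(\epsilon^{-(2p+2)+9p/(m+4)}\big).$$
For small $\epsilon$, this is at least $\epsilon^{-(2p+2)+\eta}$. ∎
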